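# Minimax estimation of the expected $L_1$-error of a boundary estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central limit theorem for the $L_1$-error of Geffroy's frontier estimator is centered at an expectation which depends on the unknown frontier. For a uniform sample of size $n$ and any number of cells $k_n=o(n/\log n)$, we find the minimax rate for estimating this expectation over a ball of $\alpha$-Lipschitzian frontiers bounded away from zero, $0<\alpha\le1$. The rate has up to four regimes. The main lower bound hides pairs of correlated bumps under a random level. When moreover $n=O(k_n^{1+\alpha})$, the expectation can be estimated with an error negligible in the central limit theorem, for every positive $\alpha$-Lipschitzian frontier, if and only if $n=o(k_n^{1+\alpha})$.

**Key words:** Frontier function, Geffroy's estimator, risk estimation, minimax lower bounds, Poisson mixtures.

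## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and uniformly distributed on
$$D_f=\{(x,y):0\le x\le1,\ 0\le y\le f(x)\},$$
where $f$ is strictly positive, and put $c^{-1}=\int_0^1f$. Divide $[0,1]$ into $k=k_n$ cells $I_1,\dots,I_k$ of equal length. The estimator $f_n$ of Geffroy [4] is equal on $I_r$ to $U_r=\max\{Y_i:X_i\in I_r\}$, with $\max\varnothing=0$. Its $L_1$-error is $\Delta_n=\int_0^1|f_n-f|$.

Extending the Poissonian result of [6], Geffroy, Girard and Jacob [5] proved the following. If $f$ is $\alpha$-Lipschitzian, $k=o(n/\log n)$ and $n=O(k^{1+\alpha})$, then
$$\frac{nc}{s_n\sqrt k}\,(\Delta_n-E\Delta_n)\to\mathcal N(0,1),\qquad E\Delta_n=\frac k{(n+1)c}+O\Big(\frac n{k^{1+2\alpha}}\Big).\tag{1}$$
Here $s_n\asymp1$ at the optimal speed $n\asymp k^{1+\alpha}$, and $s_n=1$ if $n=o(k^{1+\alpha})$.

To use (1), one must estimate $E\Delta_n$. This is achieved in [5] for $n^{4/(3+4\alpha)}\ll k\ll n^{2/3}$, a range which misses the optimal speed by a power of $n$ and is empty for $\alpha\le3/4$. We determine how accurately $E\Delta_n$ can be estimated by any method, and how much of this loss is unavoidable.

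The closest earlier work concerns integral functionals of a frontier. The area has minimax rate $n^{-(\alpha+1/2)/(1+\alpha)}$, see Korostelev and Tsybakov [7] and Gayraud [3]. In the Poisson model, Reiß and Selk [10] attain this rate without bias, and Reiß and Wahl [11] extend it to functionals $\int\Phi(f(x))\,dx$. The expected error is not of this form, since it compares the values of $f$ at different points of a cell, and its rate turns out to be different.

Our upper bounds adapt the idea of [10, 11] of counting points in a random strip. The unknown $c$ is handled by a ratio, as in [1]. Two of our lower bounds use sparse perturbations, as in [11]. The main one needs a construction on two scales, within the method of two fuzzy hypotheses [13]. The role of pairs of nearby observations is familiar from regular models [2, 12]. Here the pair must also lie near the frontier, whose position can be hidden, and this determines the exponent.

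Fix $0<\alpha\le1$, $L>0$ and $0<a<b$, and let
$$\mathcal F=\{f:\ a\le f\le b,\ |f(x)-f(x')|\le L|x-x'|^\alpha\ \text{ for all }x,x'\}.$$
We write $u_n\ll v_n$ if $u_n/v_n\to0$. We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for large $n$, uniformly over $\mathcal F$, with $C=C(\alpha,L,a,b)$. The symbol $\asymp$ denotes bounds in both directions. Put
$$R_n(f)=E_f\Delta_n,\qquad\Delta_n^+=\int_0^1(f_n-f)_+,\qquad B_n(f)=E_f\Delta_n^+.$$
We shall see that $B_n$ is the remainder in (1), up to $O(n^{-3})$. The minimax risk of a functional $\Theta$ is
$$\mathcal M(\Theta)=\inf_T\sup_{f\in\mathcal F}E_f|T-\Theta(f)|,$$
where $T$ ranges over all statistics of the sample. Finally, let $m=\lceil n^{1/(1+\alpha)}\rceil$ and
$$\beta_n=\frac m{n\sqrt k}\ \text{ if }k\le m,\qquad\beta_n=\min\Big\{\sqrt{\frac m{nk^{1+\alpha}}},\ \frac n{k^{1+2\alpha}}\Big\}\ \text{ if }k>m.$$

**Theorem 1** *If $1\le k=o(n/\log n)$, then*
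$$\mathcal M(B_n)\asymp\beta_n\qquad\text{and}\qquad\mathcal M(R_n)\asymp\beta_n+\frac{k\sqrt m}{n^2}.$$

For $\alpha=1$, the four regimes are as follows.

| Number of cells | Order of $\mathcal M(R_n)$ |
|---|---|
| $1\le k\le n^{1/2}$ | $(nk)^{-1/2}$ |
| $n^{1/2}\le k\le n^{5/8}$ | $n^{-1/4}k^{-1}$ |
| $n^{5/8}\le k\le n^{11/16}$ | $nk^{-3}$ |
| $n^{11/16}\le k\ll n/\log n$ | $n^{-7/4}k$ |

The limit law (1) concerns a fixed frontier, and so does our second result. Call a sequence of statistics $(T_n)$ a *valid centering for $f$* if $nk^{-1/2}(T_n-R_n(f))\to0$ in $P_f$-probability.

**Theorem 2** *Assume $k=o(n/\log n)$ and $n=O(k^{1+\alpha})$.*

*(i) If $n=o(k^{1+\alpha})$, the statistic (8) below is a valid centering for every strictly positive $\alpha$-Lipschitzian $f$.*

*(ii) Otherwise, for every sequence of statistics $(T_n)$ there is an $f\in\mathcal F$, not depending on $n$, for which $(T_n)$ is not a valid centering.*

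Section 2 contains moment computations, the estimators and a testing lemma. Section 3 studies the main construction in a Poisson model. The theorems are proved in section 4, and their consequences for (1) are discussed in section 5.

## 2 Some preliminaries

Throughout, $k=o(n/\log n)$ and $f\in\mathcal F$, so that $1/b\le c\le1/a$. We denote by $|S|$ the area of $S$, by $\mu$ the uniform law on $D_f$ and by $\mu_n$ the empirical measure. Set
$$\varepsilon=\frac n{k^{1+\alpha}},\qquad\delta=\Big(\frac mk\Big)^\alpha,\qquad\bar\beta=\frac n{k^{1+2\alpha}}.$$
We shall often use the relations
$$m^{-\alpha}\asymp\frac mn,\qquad k\varepsilon\asymp m\delta,\qquad\bar\beta\asymp\frac{m\varepsilon\delta}n.$$
For $k>m$, we have $\varepsilon,\delta\le1$ and $\beta_n=\min\{\sqrt{m\varepsilon}/n,\bar\beta\}$.

Let $\lambda_r(y)=\int_{I_r}(f-y)_+$, so that $P(U_r\le y)=(1-c\lambda_r(y))^n$ for $y\ge0$. Define
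$$\Phi_r(f,\gamma)=\int_{I_r}\int_{f(x)}^\infty\big[1-(1-\gamma\lambda_r(y))_+^n\big]\,dy\,dx.$$
This quantity depends on $f$ only through its restriction to $I_r$, up to an additive constant. It vanishes when that restriction is constant. Let $\bar f$ be the step function formed by the averages of $f$ over the cells.

**Lemma 1** *Uniformly in $f\in\mathcal F$ and $\gamma,\gamma'\in[1/b,1/a]$:*

*(i) $B_n(f)=\sum_r\Phi_r(f,c)$ and $R_n(f)=\dfrac k{(n+1)c}+B_n(f)+O(n^{-3})$.*

*(ii) $\Phi_r$ is nondecreasing in $\gamma$, and $|\Phi_r(f,\gamma')-\Phi_r(f,\gamma)|\le\Phi_r(f,\gamma)\,|\gamma'/\gamma-1|$.*

*(iii) $\Phi_r(f,\gamma)\lesssim\bar\beta/k$, and $\Phi_r(f,\gamma)=(1+O(\varepsilon))\dfrac{n\gamma}{2k}\displaystyle\int_{I_r}(f-\bar f)^2$.*

**Proof.** Fubini's theorem gives the formula for $B_n$, as well as
$$E\int_{I_r}(f-U_r)_+=\int_0^{\lambda_r(0)}(1-ct)^n\,dt=\frac{1-(1-c\lambda_r(0))^{n+1}}{(n+1)c}.\tag{2}$$
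Since $c\lambda_r(0)\ge a/(bk)$ and $k=o(n/\log n)$, (i) follows.

The function $\gamma\mapsto\Phi_r(f,\gamma)$ is nondecreasing and concave on $[0,\infty)$, and vanishes at $0$. This gives (ii).

The integrand defining $\Phi_r$ is supported by a set of area at most $Lk^{-1-\alpha}$, on which $\lambda_r(y)\le Lk^{-1-\alpha}$. Hence (iii) follows from $np-(np)^2/2\le1-(1-p)_+^n\le np$ and
$$\int_{I_r}\int_{f(x)}^\infty\lambda_r(y)\,dy\,dx=\frac14\iint_{I_r^2}(f(x')-f(x))^2\,dx\,dx'=\frac1{2k}\int_{I_r}(f-\bar f)^2.\qquad\blacksquare$$

**Lemma 2** *We have $\mathrm{Var}\,\Delta_n^+\lesssim m^2/(n^2k)$ if $k\le m$, and $\mathrm{Var}\,\Delta_n^+\lesssim m\varepsilon/n^2$ if $k>m$.*

**Proof.** Write $\Delta_n^+=\sum_r\varphi_r(U_r)$, where $\varphi_r(y)=\int_{I_r}(y-f)_+$ is nondecreasing with slope at most $1/k$. For $r\ne r'$ and $y,y'\ge0$,
$$P(U_r\le y,U_{r'}\le y')=(1-c\lambda_r(y)-c\lambda_{r'}(y'))^n\le P(U_r\le y)P(U_{r'}\le y').$$
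By Hoeffding's covariance identity [9], the $\varphi_r(U_r)$ have nonpositive covariances. It is thus enough to add their variances.

Let $k\le m$ and $M_r=\sup_{I_r}f$. On some subinterval of $I_r$ of length $1/m$ we have $f\ge M_r-Lm^{-\alpha}$. Therefore
$$P(M_r-U_r>Lm^{-\alpha}+t)\le e^{-nct/m},\qquad t>0,$$
and $\mathrm{Var}\,\varphi_r(U_r)\le k^{-2}E(M_r-U_r)^2\lesssim m^2/(nk)^2$.

Let $k>m$. Since $0\le\varphi_r(U_r)\le L\varepsilon/n$, we get $\sum_rE\varphi_r(U_r)^2\le L\varepsilon B_n/n\lesssim\varepsilon\bar\beta/n\lesssim m\varepsilon/n^2$. ■

Now reveal the sample from the top down, taking $b-y$ as time and $x$ as a mark. A random set $S\subset[0,1]\times[a/2,b]$ is called *predictable* if its indicator is predictable for this marked point process. A condition $f_n(x)\le y+t$, with $t\ge0$ fixed, is predictable: its indicator depends only on the points strictly above level $y$, and is left-continuous in time. This holds for any number of cells. All the sets used below are built from such conditions and their complements.

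**Lemma 3** *If $S$ is predictable, then*
$$E|\mu_n(S)-\mu(S)|\lesssim\sqrt{E\mu(S)/n}\qquad\text{and}\qquad E(\mu_n(S)-\mu(S))^2\lesssim1/n.$$

**Proof.** Let $G$ and $G_n$ be the true and empirical distribution functions of the $Y_i$. Note that $G(y)\ge a/(2b)$ for $y\ge a/2$. Given the points above level $y$, the $nG_n(y)$ remaining ones are independent and uniform on the part of $D_f$ below that level. So $n\mu_n$ has the continuous compensator $n(G_n/G)\,d\mu$, see [8]. The isometry for compensated point processes gives
$$E\Big(\mu_n(S)-\int_S\frac{G_n}G\,d\mu\Big)^2=\frac1nE\int_S\frac{G_n}G\,d\mu\lesssim\frac{E\mu(S)}n.$$
Moreover,
$$\Big(\int_S\Big(\frac{G_n}G-1\Big)d\mu\Big)^2\le\mu(S)\,V,\qquad V=\int_{\{y\ge a/2\}}\Big(\frac{G_n}G-1\Big)^2d\mu,$$
and $EV\le2b/(an)$. Both claims follow, the first by the Cauchy–Schwarz inequality. ■

**Lemma 4** *Let $h\ge Lk^{-\alpha}$. Let $g$ be a function computed from the sample, such that $a/2\le g\le f$ and $S_0=\{(x,y):g(x)\le y\le b\}$ is predictable. Put*
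$$S_1=\{(x,y)\in S_0:f_n(x)-h\le y<f_n(x)\},$$
$$\hat c=\max\Big\{\frac{1-\mu_n(S_0)}{\int g},\frac1b\Big\},\qquad\hat B=|S_1|-\frac{\mu_n(S_1)}{\hat c}.$$
*Then $E|\hat c^{-1}-c^{-1}|\lesssim\sqrt{E\mu(S_0)/n}$ and $E|\hat B-\Delta_n^+|\lesssim\sqrt{E\mu(S_1)/n}$.*

**Proof.** Since $c=(1-\mu(S_0))/\int g\ge1/b$, we have $|\hat c^{-1}-c^{-1}|\lesssim|\mu_n(S_0)-\mu(S_0)|$. Lemma 3 gives the first claim, and also $E(\hat c^{-1}-c^{-1})^2\lesssim1/n$.

Both $g$ and $f_n-h$ lie below $f$. Hence $S_1\setminus D_f=\{(x,y):f(x)<y<f_n(x)\}$, that is, $\Delta_n^+=|S_1|-\mu(S_1)/c$. Thus
$$|\hat B-\Delta_n^+|\le b\,|\mu_n(S_1)-\mu(S_1)|+\mu(S_1)\,|\hat c^{-1}-c^{-1}|.$$
Apply Lemma 3 to the first term. For the second, use the Cauchy–Schwarz inequality and $\mu(S_1)^2\le\mu(S_1)$. ■

The last lemma is a version, for a fixed sample size, of the argument of [11, Section 2.4].

**Lemma 5** *Let $f_0\in\mathcal F$, $J\le n$ and $\ell=\lceil\sqrt J\rceil$. Let $\chi_1,\dots,\chi_J\ge0$ be carried by disjoint intervals and have the same integral $v\le a/(4n)$. Assume that, for every $A\subset\{1,\dots,J\}$ with $\ell$ elements, $f_A=f_0-\sum_{j\in A}\chi_j$ belongs to $\mathcal F$ and $|\Theta(f_A)-\Theta(f_0)|\ge2d$. Then, for every statistic $T$, one of the functions $f\in\{f_0\}\cup\{f_A\}$ satisfies*
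$$P_f(|T-\Theta(f)|\ge d)\ge e^{-9}.$$

**Proof.** Put $p=v/\int f_0\le1/(4n)$ and $W_A=dP_{f_A}/dP_{f_0}$. If $A\cap A'$ has $i$ elements, then
$$E_{f_0}(W_AW_{A'})=\Big(\frac{1-2\ell p+ip}{(1-\ell p)^2}\Big)^n\le(1+4ip)^n\le e^i.$$
Take $A,A'$ independent and uniform. A given set of $j$ indices lies in $A'$ with probability at most $(\ell/J)^j$. Therefore
$$Ee^{\#(A\cap A')}\le\sum_j\binom\ell j(e-1)^j(\ell/J)^j\le e^{(e-1)\ell^2/J}\le e^7.$$
The average $\bar P$ of the $P_{f_A}$ thus satisfies $\bar P(\mathcal E)^2\le e^7P_{f_0}(\mathcal E)$ for every event $\mathcal E$. Take $\mathcal E=\{|T-\Theta(f_0)|\ge d\}$. If $P_{f_0}(\mathcal E)<e^{-9}$, then $P_{f_A}(\mathcal E)\le e^{-1}$ for some $A$. Outside $\mathcal E$ we have $|T-\Theta(f_A)|\ge d$. ■

## 3 The Poissonian case

From now on, $y_0=(a+b)/2$ and $\kappa=\min\{L,a,b-a\}/10$. A *tent* on an interval is a function which vanishes outside it and whose graph over it is an isosceles triangle. To check membership of $\mathcal F$, we use the following fact: a function with slope at most $\Lambda$ and oscillation at most $\Omega$ has $\alpha$-Lipschitz constant at most $\Lambda^\alpha\Omega^{1-\alpha}$.

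In this section $k\ge3m$. Put
$$q=\lfloor k/(3m)\rfloor\ge k/(6m),\qquad H_0=\kappa m^{-\alpha},\qquad h_0=\kappa k^{-\alpha}=\delta H_0.$$
Choose $m$ disjoint *blocks*, each made of $3q$ consecutive cells. On a block, let $\Psi$ equal $1$ on the $q$ central cells, vanish at both ends, and be linear in between. For each central cell $I_r$, let $\psi_r$ and $\psi_r'$ be the tents of height $h_0$ on its two halves. We take $f=y_0$ outside the blocks and, on each block,
$$f=y_0+\theta H_0\Psi+\sum_{r\text{ central}}(\xi_r\psi_r+\xi_r'\psi_r'),\qquad\theta\in[0,1],\quad\xi_r,\xi_r'\in\{0,1\}.$$
Each block has its own level $\theta$. The $\alpha$-Lipschitz constant of $f$ is at most $6\kappa+4\kappa$, and $y_0\le f\le y_0+2H_0$. Hence $f\in\mathcal F$.

Let $\nu=2n/a$ and $u=\nu\int\psi_r$, so that $u\asymp\varepsilon$ and $qu\asymp\delta$. For $\tau\in[0,1]$, define a prior $\Pi_\tau$ as follows. All the levels and all the pairs $(\xi_r,\xi_r')$ are independent. Each level has density $2(1-\theta)$, and each pair has law
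$$\pi_\tau(\xi,\xi')=\frac{e^{u(\xi+\xi')}}{z_\tau}\big(1+\tau(2\xi-1)(2\xi'-1)\big),\qquad z_\tau=(e^u+1)^2+\tau(e^u-1)^2.$$
Let $Q_\tau$ be the law of a Poisson process of intensity $\nu$ on $D_f$, where $f$ is drawn from $\Pi_\tau$.

The exponential weight in $\pi_\tau$ is chosen so that, apart from normalization, $\tau$ enters the likelihood only through cells holding a close pair of points. The random level then leaves it uncertain whether such a pair lies in the tents.

**Lemma 6** *There is a constant $C=C(\alpha,L,a,b)$ such that*
$$\chi^2(Q_\tau,Q_0)\le\exp(Cm\tau^2\varepsilon\delta^2)-1.$$

**Proof.** The points below $y_0$ are independent of the others, and their law does not depend on $\tau$. The configurations in the $m$ boxes $\mathcal B=\text{block}\times(y_0,y_0+2H_0]$ are independent and, up to translation, identically distributed. Since $1+\chi^2$ is multiplicative, it suffices to bound the divergence in one box by $C\tau^2\varepsilon\delta^2$.

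Let $P^\circ$ be the law of a Poisson process $\omega$ of intensity $\nu$ on the whole box, and let $N$ be its number of points. Note that $\nu|\mathcal B|\asymp1$. Given $f$, the observed configuration has density $e^{\nu|\mathcal B\setminus D_f|}\mathbf 1\{\omega\subset D_f\}$ with respect to $P^\circ$.

For a given $\theta$, let $D_\theta^-$ be the set $D_f$ when all the tents are absent, and $D_\theta^+$ the set when all are present. In the box, $D_\theta^+\setminus D_\theta^-$ consists of $2q$ triangles. Let $N_1(\theta)$ be the number of these triangles which contain a point of $\omega$. Let $N_2(\theta)$ be the number of cells in which both triangles do.

Each tent which is present multiplies the exponential factor of the density by $e^{-u}$, and this cancels its weight in $\pi_\tau$. An occupied triangle forces its tent to be present. The sum of $1+\tau(2\xi-1)(2\xi'-1)$ over the allowed pairs of a cell is therefore $4$, $2$ or $1+\tau$, according as the cell has zero, one or two occupied triangles. Hence the mixture has density
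$$p_\tau(\omega)=\Big(\frac4{z_\tau}\Big)^q\int_0^1e^{\nu|\mathcal B\setminus D_\theta^-|}\,\mathbf 1\{\omega\subset D_\theta^+\}\,2^{-N_1(\theta)}(1+\tau)^{N_2(\theta)}\,2(1-\theta)\,d\theta.$$

The set of $\theta$ such that $\omega\subset D_\theta^+$ is either empty or an interval $[1-s,1]$. If it is empty, or if $s=0$, then $p_\tau=p_0=0$. So assume $s>0$. As $qu\lesssim1$, we have $(4/z_0)^q\asymp1$. The exponential factor is also of order $1$, and $N_1\le N$. Consequently
$$p_0\gtrsim2^{-N}s^2.\tag{3}$$

Put $\zeta=(z_\tau/z_0)^q=(1+\tau\tanh^2(u/2))^q$. Then
$$0\le\zeta-1\lesssim\tau qu^2\lesssim\tau\varepsilon\delta.\tag{4}$$
Since $N_1\ge2N_2$, convexity in $\tau$ gives
$$2^{-N_1}\big((1+\tau)^{N_2}-1\big)\le4^{-N_2}\,\tau\,(2^{N_2}-1)\le\tau\,\mathbf 1\{N_2\ge1\}.$$
The inequality $N_2(\theta)\ge1$ has two consequences. First, the event $\mathcal C$ occurs that two points of $\omega$ lie over the same cell with ordinates at most $h_0$ apart. Second, $\theta<1-s+\delta$, because otherwise $\omega\subset D_{1-s}^+\subset D_\theta^-$ and no triangle is occupied. The density of the level is at most $2s$ on $[1-s,1]$, so
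$$0\le\zeta p_\tau-p_0\lesssim\tau\,\delta\,s\,\mathbf 1_{\mathcal C}.\tag{5}$$

Now $|p_\tau-p_0|\le(\zeta p_\tau-p_0)+(\zeta-1)p_0$. Combining (3), (4) and (5), the factor $s^2$ cancels and
$$\int\frac{(p_\tau-p_0)^2}{p_0}\,dP^\circ\lesssim\tau^2\delta^2E^\circ(2^N\mathbf 1_{\mathcal C})+\tau^2\varepsilon^2\delta^2.$$
Given $N$, the points are uniform on $\mathcal B$. Each pair of them realizes $\mathcal C$ with probability at most $2h_0/(k|\mathcal B|)\lesssim\varepsilon$. Thus $E^\circ(2^N\mathbf 1_{\mathcal C})\lesssim\varepsilon E^\circ(N^22^N)\lesssim\varepsilon$, which completes the proof. ■

We next check that the two priors separate the values of $B_n$.

**Lemma 7** *There are constants $\varepsilon_0,c_1,C_1>0$, depending only on $\alpha,L,a,b$, with the following property. If $\varepsilon\le\varepsilon_0$ and $0<\tau\le1$, there are numbers $b_0,b_\tau$ such that $b_0-b_\tau\ge c_1\tau\bar\beta$ and*
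$$\int|B_n(f)-b_t|\,d\Pi_t(f)\le C_1\bar\beta\,(m^{-1/2}+\tau k^{-\alpha}),\qquad t\in\{0,\tau\}.$$

**Proof.** Write $E_t$ for the expectation under $\Pi_t$. Define
$$\gamma^{-1}=E_0\int f,\qquad\tilde B(f)=\sum_r\Phi_r(f,\gamma),\qquad b_t=E_t\tilde B.$$
From the definition of $\pi_\tau$,
$$\pi_\tau(\xi,\xi')-\pi_0(\xi,\xi')=\tau\Big(\frac{(2\xi-1)(2\xi'-1)}4+O(\varepsilon)\Big).\tag{6}$$

The cells which are not central contribute equally to $b_0$ and $b_\tau$. On a central cell, $\Phi_r(f,\gamma)$ does not depend on the level. Moreover, $kh_0^{-2}\int_{I_r}(f-\bar f)^2$ equals $0$, $5/48$ or $4/48$ when zero, one or two tents are present. By Lemma 1(iii) and (6),
$$E_0\Phi_r-E_\tau\Phi_r=\tau\,\frac{n\gamma h_0^2}{2k^2}\Big(\frac1{32}+O(\varepsilon)\Big).$$
There are $mq\ge k/6$ central cells, and the first claim follows.

The variable $\tilde B$ is a sum of $m$ independent block terms, each of them $O(\bar\beta/m)$ by Lemma 1(iii). So $E_t|\tilde B-b_t|\lesssim\bar\beta m^{-1/2}$.

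Likewise, $\int f-y_0$ is a sum of $m$ independent terms which are $O(1/n)$. By (6), its means under $\Pi_0$ and $\Pi_\tau$ differ by $O(\tau h_0)$. Hence $E_t|c-\gamma|\lesssim\sqrt m/n+\tau k^{-\alpha}$. Finally $|B_n-\tilde B|\lesssim\bar\beta\,|c-\gamma|$ by Lemma 1, and $\sqrt m/n\le m^{-1/2}$. ■

## 4 Proof of the main results

**Proof of Theorem 1.**

*Step 1: upper bounds.* Let $f_n^*$ be Geffroy's estimator with $m$ cells, and let $H=Lm^{-\alpha}$. We apply Lemma 4 with $g=\max\{f_n^*-H,a/2\}$ and $h=Lk^{-\alpha}$.

Fix $(x,y)\in D_f$ and put $t=(f(x)-y-2H)_+$. Let $I^*$ and $I$ be the cells containing $x$, of lengths $1/m$ and $1/k$. The rectangle $I^*\times(y+H,y+H+t]$ lies in $D_f$, and it contains no sample point if $(x,y)\in S_0$. If $(x,y)\in S_1$, then in addition some sample point lies in $I\times(y,y+h]$. Therefore
$$P((x,y)\in S_0)\le(1-ct/m)^n,\qquad P((x,y)\in S_1)\le\frac{nch}k\,(1-ct/m)^{n-1}.$$
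Integrating over $D_f$ and using $S_1\subset S_0$, we get $E\mu(S_0)\lesssim m/n$ and $E\mu(S_1)\lesssim\min\{1,\varepsilon\}\,m/n$. Lemma 4 yields
$$E|\hat c^{-1}-c^{-1}|\lesssim\frac{\sqrt m}n,\qquad E|\hat B-\Delta_n^+|\lesssim\frac{\sqrt{m\min\{1,\varepsilon\}}}n.\tag{7}$$
By Lemma 2, $E|\hat B-B_n|$ is then $O(m/(n\sqrt k))$ for $k\le m$, and $O(\sqrt{m\varepsilon}/n)$ for $k>m$. The estimator $0$ has error $O(\bar\beta)$. Thus $\mathcal M(B_n)\lesssim\beta_n$. Adding $k/((n+1)\hat c)$ gives the upper bound for $R_n$, by Lemma 1(i).

*Step 2: lower bound for $B_n$ when $k>Km$.* Here $K\ge3$ is a constant to be fixed below. Take
$$\tau=\min\{1,\ \eta\,(m\varepsilon\delta^2)^{-1/2}\},$$
where $\eta>0$ is small enough for Lemma 6 to give $\chi^2(Q_\tau,Q_0)\le1/4$. This choice of $\eta$ does not depend on $K$. The total variation distance between $Q_0$ and $Q_\tau$ is at most $1/4$, and $\tau\bar\beta\asymp\beta_n$.

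Given $f$, the number of Poisson points has mean $\nu/c\ge2n$. It is thus at least $n$ with probability $1-O(1/n)$. On that event, $n$ of the points chosen at random form a uniform sample on $D_f$. This operation does not involve $f$. Hence the mixtures $\int P_f\,d\Pi_0$ and $\int P_f\,d\Pi_\tau$ are at total variation distance at most $1/4+o(1)$.

We have $\varepsilon\le1/K$, and so $\tau\sqrt m\ge\min\{\sqrt m,\eta\sqrt K\}$. Put $d=c_1\tau\bar\beta/4$. By Lemma 7 and Markov's inequality, we can fix $K=K(\alpha,L,a,b)$ such that, for large $n$,
$$b_0-b_\tau\ge4d,\qquad\Pi_t(|B_n(f)-b_t|>d)\le1/8,\quad t\in\{0,\tau\}.$$
Given a statistic $T$, consider the test which compares $T$ with $(b_0+b_\tau)/2$. Its two error probabilities add up to at least $3/4-o(1)$. An error under $\Pi_t$ implies $|B_n(f)-b_t|>d$ or $|T-B_n(f)|\ge d$. Hence
$$\sup_{f\in\mathcal F}P_f(|T-B_n(f)|\ge d)\ge1/4-o(1),$$
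and $\mathcal M(B_n)\gtrsim\beta_n$.

*Step 3: sparse perturbations.* Let $f_0=y_0+\sum_{j=1}^J\chi_j$, where the $\chi_j$ are disjoint tents of base $w$ and height $\kappa w^\alpha$, placed as follows.

- If $k\le Km$, take $J=k$ and $w=1/(Km)$, with one tent centered in each cell.
- If $k>Km$, take $J=m$, each base being a union of $\lfloor k/m\rfloor$ consecutive cells.

In both cases $w\le1/m$ and $w\asymp1/m$. The common integral $v$ satisfies $v\asymp1/n$ and $v\le a/(4n)$. The functions $f_0$ and $f_A$ of Lemma 5 belong to $\mathcal F$.

Let $c_0$ and $c_A$ be the corresponding values of $c$, so that $c_A=c_0/(1-\ell c_0v)$. Let $\Phi(\gamma)$ be the sum of the $\Phi_r(f_0,\gamma)$ over the cells carrying one given tent. Then $B_n(f_0)=J\Phi(c_0)$. By Lemma 1(ii) and $Jc_0v\le1/4$,
$$B_n(f_A)=(J-\ell)\Phi(c_A)\le\frac{J-\ell}{1-\ell c_0v}\,\Phi(c_0)\le\Big(J-\frac\ell2\Big)\Phi(c_0).$$
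So removing the tents decreases both terms of Lemma 1(i):
$$B_n(f_0)-B_n(f_A)\ge\frac\ell2\Phi(c_0),\qquad R_n(f_0)-R_n(f_A)\ge\frac{k\ell v}{n+1}+\frac\ell2\Phi(c_0)-O(n^{-3}).$$

Suppose $k\le Km$. The part of a tent above its mid-height has area $v/4$, so it contains a sample point with probability bounded away from zero. On that event, $f_n-f_0\ge\kappa w^\alpha/4$ on at least a quarter of the cell. Thus $\Phi(c_0)\gtrsim m/(nk)$, and Lemma 5 bounds both minimax risks from below by a multiple of $m/(n\sqrt k)$. In this range $\beta_n+k\sqrt m/n^2\lesssim m/(n\sqrt k)$, so both lower bounds are proved.

Suppose $k>Km$. Lemma 5 gives $\mathcal M(R_n)\gtrsim k\sqrt m/n^2$. Subtracting $k/((n+1)\hat c)$ from an estimator of $R_n$ yields an estimator of $B_n$. By Step 2 and (7),
$$\beta_n\lesssim\mathcal M(B_n)\lesssim\mathcal M(R_n)+k\sqrt m/n^2\lesssim\mathcal M(R_n).\qquad\blacksquare$$

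**Proof of Theorem 2.** (i) Choose $h=h_n$ with $k^{-\alpha}\ll h\ll k/n$, for instance $h=\sqrt{k^{1-\alpha}/n}$. Let $N_n$ be the number of indices $i$ such that $f_n(X_i)-h\le Y_i<f_n(X_i)$. Define, with any convention when a denominator vanishes,
$$\check c_n=\frac{1-(k+N_n)/n}{\int f_n-h},\qquad T_n=h+\frac{k-N_n}{n\check c_n}.\tag{8}$$

Given $f$, choose $a<\min f$, $b>\max f$ and $L$ such that $f\in\mathcal F$. For large $n$, Lemma 4 applies with $g=\max\{f_n-h,a/2\}$. We have $\mu(S_1)\le ch$, and $E\mu(S_0)\le ch+k/(n+1)$ by (2). Hence
$$\hat c^{-1}-c^{-1}=O_P(\sqrt k/n),\qquad\hat B-\Delta_n^+=O_P(\sqrt{h/n})=o_P(\sqrt k/n).$$
Lemma 2 gives $\Delta_n^+-B_n=o_P(\sqrt k/n)$. By Lemma 1(i), $k/(n\hat c)+\hat B$ is a valid centering for $f$.

Now $P(\min_rU_r<3a/4)\le ke^{-nca/(4k)}\to0$, and $\hat c\to c>1/b$ in probability. So, with probability tending to one, $g=f_n-h$ and the truncation in $\hat c$ is inactive. In that case $n\mu_n(S_0)=k+N_n$, $n\mu_n(S_1)=N_n$ and $|S_1|=h$. It follows that $\hat c=\check c_n$ and $k/(n\hat c)+\hat B=T_n$.

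(ii) We restrict $n$ to a subsequence along which $\varepsilon$ stays between two positive constants. The constants below may depend on these two bounds. Let $\mathcal G$ be the set of $f\in\mathcal F$ such that

- $\min f>a$, and the $\alpha$-Lipschitz constant of $f$ is smaller than $L$;
- $f$ is constant on each of finitely many disjoint intervals, of total length greater than $1/2$.

Its closure $\bar{\mathcal G}\subset\mathcal F$ for the uniform norm is a nonempty complete metric space.

Fix $f_0\in\mathcal G$. For some $d_0>0$ and all large $n$, there are $J=\lceil k/2\rceil$ cells lying in its intervals of constancy, at distance at least $d_0$ from their endpoints. Let $\chi_j$ be the tents of height $\kappa'k^{-\alpha}$ on these cells. Here $\kappa'\le\kappa$ is a constant, independent of $f_0$, such that their integral $v\asymp1/n$ is at most $a/(4n)$.

We check that the functions $f_A$ of Lemma 5 belong to $\mathcal G$ for large $n$. They are uniformly close to $f_0$, and differ from it on a length $\ell/k\to0$. Only the Lipschitz condition remains. Let $x$ lie in a modified cell. If $|x-x'|<d_0$, then $f_0(x)=f_0(x')$, and $|f_A(x)-f_A(x')|\le2\kappa'|x-x'|^\alpha$. Otherwise, the perturbation changes the $\alpha$-Lipschitz quotient by at most $\kappa'(kd_0)^{-\alpha}\to0$.

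Next we compare $R_n(f_A)$ with $R_n(f_0)$. Since $c_A>c_0$, the terms $\Phi_r$ of the unmodified cells do not decrease. In a modified cell, $\Phi_r(f_0,c_0)=0$. The part of $D_{f_A}$ over that cell and above the mid-depth of the dent has area $v/4$. It contains a sample point with probability bounded away from zero, and then $\int_{I_r}(U_r-f_A)_+\ge v/4$. Hence $\Phi_r(f_A,c_A)\ge c_2v$, and Lemma 1(i) gives, for large $n$,
$$R_n(f_A)-R_n(f_0)\ge\ell v\Big(c_2-\frac k{n+1}\Big)-O(n^{-3})\ge c_3\frac{\sqrt k}n.$$
The constants $c_2,c_3>0$ do not depend on $f_0$.

Put $e_n(f)=E_f\min\{1,nk^{-1/2}|T_n-R_n(f)|\}$. By Lemma 5, there is $c_4>0$, independent of $f_0$, such that for all large $n$ some $f\in\mathcal G$ satisfies $\|f-f_0\|_\infty\le\kappa'k^{-\alpha}$ and $e_n(f)>c_4$.

For fixed $n$, the map $f\mapsto P_f$ is continuous in total variation, so $R_n$ and $e_n$ are continuous on $\mathcal F$. The sets
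$$\bigcup_{n\ge j}\{f\in\bar{\mathcal G}:e_n(f)>c_4\},\qquad j\ge1,$$
are therefore open and dense in $\bar{\mathcal G}$. By Baire's theorem they have a common element $f$. For this frontier $e_n(f)\not\to0$, so $(T_n)$ is not a valid centering. ■

## 5 Discussion

**1) A limit law without unknown constants:** The proof of Theorem 2(i) also shows that $\check c_n\to c$ in probability. Together with (1), this gives the following result.

**Corollary 1** *Let $f$ be strictly positive and $\alpha$-Lipschitzian, $0<\alpha\le1$. If $n^{1/(1+\alpha)}\ll k\ll n/\log n$, then the statistics (8) satisfy*
$$\frac{n\check c_n}{\sqrt k}\,(\Delta_n-T_n)\to\mathcal N(0,1).$$

Compared with Corollary 3 of [5], the restrictions $\alpha>3/4$ and $k\ll n^{2/3}$ disappear, and the optimal speed can be approached as closely as desired. By Theorem 2(ii), no centering valid for all frontiers reaches it, even if $\alpha,L,a,b$ are known.

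**2) Estimating the remainder:** For $k\gg m$, Lemma 1 shows that
$$B_n(f)=(1+o(1))\,\frac{nc}{2k}\int_0^1(f-\bar f)^2.$$
The remainder in (1) thus measures the roughness of $f$ at the scale $1/k$, which is finer than the scale $1/m$ at which $f$ itself can be recovered. Theorem 1 tells how far this roughness can be measured.

**Corollary 2** *If $m<k=o(n/\log n)$, then $\mathcal M(B_n)=o(n/k^{1+2\alpha})$ if and only if*
$$k\ll n^{\frac{2+3\alpha}{(1+\alpha)(1+3\alpha)}}.$$

Indeed, both conditions mean that $m\varepsilon\delta^2\to\infty$. From this threshold on, discarding the remainder, as is done in [5], is minimax rate optimal.

The term $n/k^{1+2\alpha}$ governs $\mathcal M(R_n)$ over a nondegenerate range of powers of $n$ exactly when $6\alpha^2+\alpha>3$, that is, $\alpha>(\sqrt{73}-1)/12\approx0.63$. For smaller $\alpha$, the error due to $c$ takes over first, and there are three regimes.

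**3) Expected and realized error:** We have $\Delta_n=c^{-1}-\int f_n+2\Delta_n^+$. By (7), the realized error can be estimated within $O(\sqrt m/n)$ uniformly over $\mathcal F$. For $k\ll m$, it is therefore strictly easier to estimate than its own expectation.

**4) Scope:** Theorem 2(ii) concerns the replacement of $E\Delta_n$ in (1) with a negligible error. It does not exclude limit laws in which the fluctuations of the centering contribute to the variance. The estimators attaining the rates of Theorem 1 use $\alpha,L,a,b$, whereas (8) requires only a choice of $h$. We have not studied the cost of adaptation in Theorem 1.
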